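# Blackwell approachability with private signals: polynomial and logarithmic convergence rates

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study approachability with partial monitoring when there are two decision makers, who share randomness but not their signals. A convex set is approachable as soon as it is approachable against i.i.d. actions of Nature, but the rates are not those of a single decision maker. If one of the two sees the other's signal and cannot influence it, the optimal worst-case rate for polytopes is $T^{-1/4}$ for outcome-dependent signals and $T^{-1/5}$ for general signals. If they observe Nature through two partitions, neither of which refines the other, no polynomial rate can be guaranteed. Every approachable convex set is then approached at rate $(\log T)^{-1/2}$, and there is a game whose optimal rate is $1/\log T$.

## 1. Introduction

In Blackwell's approachability problem [Bla56], a decision maker tries to steer an average vector payoff towards a target set, whatever Nature does. Under partial monitoring he only receives signals about the play. Kwon and Perchet [KP17] found the optimal worst-case rates for polytopes: $T^{-1/2}$ for outcome-dependent signals and $T^{-1/3}$ in general. Their strategy files each signal under the decision taken at that stage, so that estimation and control are carried out together. This requires whoever receives a signal to know the whole decision.

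We ask what happens otherwise. The action and the signal each have two components, held by two decision makers with a common target. *Which sets can they approach, and how fast?*

**1.1. Previous work.** For one decision maker, approachable convex sets were characterized in [Per11]. A dimension-free rate was obtained in [MPS14], and the optimal ones in [KP17]. Approachability by several learners was recently studied in [CFLW26], where all learners observe the opponent and what they lack is shared randomness. We are not aware of earlier work on the opposite situation, considered here.

Nested information is known to simplify team problems [HC72] and distributed synthesis [FS05]. It has also been used for learning in stochastic environments [KWS22].

Section 7 uses the fact that a bounded sequence looks stationary at a random time scale. This is due to Drucker [Dru13] and to Feige, Koren and Tennenholtz [FKT17]; see also [QV19]. These papers obtain logarithmic rates for other problems, with a single learner. Further borrowed ideas are credited where they appear.

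**1.2. Main contributions.** For arbitrary signals, we prove that approachability is decided by the stationary strategies of Nature. We then obtain the following worst-case rates for approachable polytopes.

| Signals | Upper bound | Lower bound |
|---|---|---|
| nested, outcome-dependent | $T^{-1/4}$ | $T^{-1/4}$ |
| nested, general | $T^{-1/5}$ | $T^{-1/5}$ |
| crossing partitions | $(\log T)^{-1/2}$ | $(\log T)^{-1}$ |

Each lower bound is the exact order of the optimal rate in a fixed finite game. In particular, two partitions guarantee a polynomial rate if and only if one refines the other. The worst power of the logarithm in the last line is left open.

**1.3. Outline.** Sections 2 and 3 give the model and the characterizations. Section 4 proves the lower bounds. The strategy for nested signals is built in Section 5 and analyzed in Section 6. Section 7 treats signals that need not be nested.

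**1.4. Notation.** $\Delta(\mathcal A)$ is the set of probability distributions on $\mathcal A$, $\delta_a$ is a Dirac mass, and $\mathbf d_2$ is the Euclidean distance. Maps on finite sets are extended multilinearly to measures. Inequalities between vectors are componentwise. A polytope is a nonempty intersection of finitely many closed half-spaces.

## 2. The game

**2.1. Ingredients.** The decision makers DM1 (he) and DM2 (she) have finite action sets $\mathcal I^1,\mathcal I^2$ and finite signal sets $\mathcal S^1,\mathcal S^2$. Nature has a finite action set $\mathcal J$. With $\mathcal I=\mathcal I^1\times\mathcal I^2$, the payoffs and signals are given by known maps
$$\mathbf g:\mathcal I\times\mathcal J\to\mathbb R^d,\qquad \mathbf s:\mathcal I\times\mathcal J\to\Delta(\mathcal S^1\times\mathcal S^2).$$
We set $\|\mathbf g\|_2=\max_{i,j}\|\mathbf g(i,j)\|_2$ and assume that it is positive.

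**2.2. The play.** At stage $t\geqslant1$:

- both decision makers observe a fresh uniform variable $\omega_t\in[0,1]$, and Nature chooses $j_t$ without seeing it;
- DM$n$ plays $i^n_t$, a measurable function of $\omega_1,\dots,\omega_t$ and $s^n_1,\dots,s^n_{t-1}$;
- the pair $s_t=(s^1_t,s^2_t)$ is drawn from $\mathbf s(i_t,j_t)$, and DM$n$ is told $s^n_t$ only.

The payoff is $g_t=\mathbf g(i_t,j_t)$, and $\bar g_T$ is its average over $T$ stages. Every mixed action in $\Delta(\mathcal I)$ is available, so the pair differs from a single decision maker only in that the signals are not pooled.

Nature may use private randomness and everything that occurred before stage $t$. The *stationary* strategy $y\in\Delta(\mathcal J)$ draws the $j_t$ independently from $y$.

Let $\mathcal G_t$ be generated by $j_t$ and by everything before stage $t$. If the vector $U_t$ is determined by the end of stage $t$, the orthogonality of martingale differences gives
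$$\mathbb E\Big\|\sum_t\big(U_t-\mathbb E[U_t\mid\mathcal G_t]\big)\Big\|_2\leqslant\Big(\sum_t\mathbb E\|U_t\|_2^2\Big)^{1/2}.\tag{1}$$

**2.3. Signalling structures and flags.** The signals are:

- *outcome-dependent* if $\mathbf s(i,j)$ does not depend on $i$;
- *nested* if $s^1$ is a fixed function of $s^2$ and the law of $s^1$ does not depend on $i^2$;
- *partitional* if $s^n$ is the cell containing $j$ in a partition $\mathcal P^n$ of $\mathcal J$.

Two partitions are *crossing* if neither refines the other.

For nested signals, the *observations* are $o^1=(i^1,s^1)$ and $o^2=(i,s^2)$. DM2 does know $i^1$, since she has all the information of DM1. If the signals are also outcome-dependent, we take $o^n=s^n$ instead. Let $\mathcal O^n$ be the set of values of $o^n$.

The *flag* $\mathbf f^n(y)\in\Delta(\mathcal O^n)$ is the law of $o^n$ when $i$ is uniform and $j\sim y$ is independent of it. We set $\mathcal F^n=\mathbf f^n(\Delta(\mathcal J))$ and
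$$\mathbf m(x,f^2)=\{\mathbf g(x,y):\mathbf f^2(y)=f^2\}.$$

## 3. Approachability

**Definition 3.1.** A nonempty closed convex set $\mathcal C$ is *approachable* if some strategy of the pair makes $\mathbb E\,\mathbf d_2(\bar g_T,\mathcal C)$ tend to $0$, uniformly over the strategies of Nature.

Write $\sigma$ and $\tau$ for strategies of the pair and of Nature, and define
$$\rho_T=\inf_\sigma\sup_\tau\mathbb E_{\sigma,\tau}\,\mathbf d_2(\bar g_T,\mathcal C),\qquad \beta(\sigma,m)=\max_{y\in\Delta(\mathcal J)}\mathbf d_2\big(\mathbb E_{\sigma,y}[\bar g_m],\mathcal C\big).$$
The set $\mathcal C$ is approachable if and only if $\rho_T\to0$. Indeed, the distance to $\mathcal C$ is convex, so one can play nearly optimal strategies on successive blocks of lengths $1,2,3,\dots$ This procedure also preserves rates of the form $(\log T)^{-a}$.

**Theorem 3.2.** *For arbitrary signals, $\lim_T\rho_T=\inf_{\sigma,m}\beta(\sigma,m)$. Hence $\mathcal C$ is approachable if and only if it is approachable against stationary strategies.*

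The proof is in Section 7.3.

The pair may be able to use information that neither member has. Let $i,j\in\{\pm1\}^2$, let DM$n$ see $j^n$, and let the payoff be $i^1i^2-j^1j^2$. Repeating one's last signal approaches $\{0\}$, although the laws of $j^1$ and $j^2$ do not determine that of $j^1j^2$. For nested signals, however, the flags suffice.

**Proposition 3.3.** *With nested signals, $\mathcal C$ is approachable if and only if the following holds.*

**(N)** *For every $f^1\in\mathcal F^1$ there is $x^1\in\Delta(\mathcal I^1)$ such that, for every $y$ with $\mathbf f^1(y)=f^1$, some $x\in\Delta(\mathcal I)$ with first marginal $x^1$ satisfies $\mathbf m(x,\mathbf f^2(y))\subset\mathcal C$.*

*Proof.* Fix an approaching strategy, and let $x_T(y)$ be the expected empirical distribution of $i_1,\dots,i_T$ against the stationary strategy $y$. It depends only on $\mathbf f^2(y)$, and its first marginal depends only on $\mathbf f^1(y)$. By Jensen's inequality, $\mathbf d_2(\mathbf g(x_T(y),y),\mathcal C)\to0$. Given $f^1$, extract a subsequence along which the first marginal converges. Given $y$, extract a further one along which $x_T(y)$ converges. The limits satisfy (N).

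Conversely, (N) passes to every polytope containing $\mathcal C$, and these are approachable by Theorem 6.1. Their distance functions approximate $\mathbf d_2(\cdot,\mathcal C)$ uniformly on bounded sets, so $\rho_T\to0$. □

## 4. On the lower bounds

**4.1. A tracking game.** In this section, $\mathcal P^1$ has at least two cells and does not refine $\mathcal P^2$. Let $\kappa=1/(6|\mathcal J|)$. The next lemma is proved in Appendix A.

**Lemma 4.1.** *There are maps $\mathbf a,\mathbf b:\mathcal J\to[-1,1]$, constant on the cells of $\mathcal P^1$ and $\mathcal P^2$ respectively, and an affine map $\mathbf y:[-1,1]^2\to\Delta(\mathcal J)$, such that under $\mathbf y(\xi,\zeta)$:*

*(i) the means of $\mathbf a$ and $\mathbf b$ are $\kappa\xi$ and $\kappa\zeta$;*

*(ii) each cell of $\mathcal P^1$ has a probability of the form $p_0+p_1\xi$, with $p_0>0$ and $|p_1|\leqslant p_0/2$;*

*(iii) if the partitions are crossing, the probabilities of the cells of $\mathcal P^2$ do not depend on $\xi$.*

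The *tracking game* has $\mathcal I^1=\mathcal I^2=\{\pm1\}$, target $\{0\}$, and payoff
$$\mathbf g(i,j)=\big(\mathbf a(j)-i^1,\ \ \mathbf b(j)-i^2,\ \ i^1\mathbf b(j)-i^2\mathbf a(j)\big).$$
We write $a_t=\mathbf a(j_t)$ and $b_t=\mathbf b(j_t)$. Each decision maker must match the average of the quantity he or she observes, and the third coordinate couples the two tasks.

**Proposition 4.2.** *In the tracking game, $\rho_T\leqslant4/\log T+4/\sqrt T$ for $T\geqslant2$. In particular, the target is approachable.*

*Proof.* Let $\Lambda_T=\sum_{r=1}^T1/r$. The decision makers play signs with means
$$\frac1{\Lambda_T}\sum_{s<t}\frac{a_s}{t-s}\qquad\text{and}\qquad\frac1{\Lambda_T}\sum_{s<t}\frac{b_s}{t-s}.$$
The first coordinate of $\sum_t\mathbb E[g_t\mid\mathcal G_t]$ equals $\sum_sa_s(\Lambda_T-\Lambda_{T-s})/\Lambda_T$. Since $\sum_s(\Lambda_T-\Lambda_{T-s})=T$, its absolute value is at most $T/\Lambda_T$. The same holds for the second coordinate.

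The third equals $\Lambda_T^{-1}\sum_{s\ne t}a_sb_t/(t-s)$. Hilbert's inequality (B.3) bounds its absolute value by $\pi T/\Lambda_T$. We conclude with (1) and $\|\mathbf g\|_2\leqslant4$. □

**4.2. Crossing partitions.** Nature will use Gaussian variables indexed by a binary tree, as in [DDKP14, FKT17]. They realize the standard dyadic factorization of the triangular matrix, used for instance in [DNPR10].

**Theorem 4.3.** *If the partitions are crossing, the tracking game satisfies*
$$\rho_T\geqslant\frac{\kappa^2}{2(1+\log_2T)}.$$

*Proof.* Let $K=\lfloor\log_2T\rfloor+1$, and consider the dyadic intervals $Q=\{(r-1)2^k+1,\dots,r2^k\}$ with $0\leqslant k<K$. Every stage lies in exactly $K$ of them. For $t\leqslant T+1$, the binary expansion of $t-1$ partitions $\{1,\dots,t-1\}$ into a family $\mathcal Q_t$ of at most $K$ such intervals. With independent standard Gaussians $Z_Q$ and $Z'_t$, set
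$$X_s=\frac1{\sqrt K}\sum_{Q\ni s}Z_Q,\qquad Y_t=\frac1{\sqrt K}\Big(\sum_{Q\in\mathcal Q_t}Z_Q+\sqrt{K-|\mathcal Q_t|}\,Z'_t\Big).$$
These variables have variance $1$, and
$$\operatorname{Cov}(X_s,Y_t)=\mathbb 1_{\{s<t\}}/K.\tag{2}$$
Nature draws them in advance and plays $\mathbf y(\operatorname{sgn}X_t,\operatorname{sgn}Y_t)$ at stage $t$. Let $U=\operatorname{sgn}Y_{T+1}$.

Fix a strategy of the pair. Given the Gaussians, $j_t$ is independent of $i_t$. By Lemma 4.1, the conditional mean of $i^1_t$ is a function of $X_1,\dots,X_{t-1}$, and that of $i^2_t$ is a function of $Y_1,\dots,Y_{t-1}$. Now (2) has two consequences.

- $X_t$ is independent of $(Y_1,\dots,Y_{t-1})$. Hence $\mathbb E[i^2_ta_t]=0$.
- $(X_1,\dots,X_{t-1},Y_t)$ and $(X_1,\dots,X_{t-1},Y_{T+1})$ have the same law. Hence $\mathbb E[i^1_tb_t]=\kappa\,\mathbb E[Ui^1_t]$.

The actions therefore cancel in the following combination of coordinates:
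$$\mathbb E[g^3_t+\kappa Ug^1_t]=\kappa\,\mathbb E[Ua_t]=\kappa^2\,\mathbb E[\operatorname{sgn}X_t\operatorname{sgn}Y_{T+1}]=\frac{2\kappa^2}\pi\arcsin\frac1K.$$
Averaging over $t$ gives $\sqrt{1+\kappa^2}\,\mathbb E\|\bar g_T\|_2\geqslant2\kappa^2/(\pi K)$, which implies the result. □

**4.3. Nested signals.** Suppose now that $\mathcal P^2$ strictly refines $\mathcal P^1$. We also consider a *costly* tracking game, in the spirit of the label-efficient example of [CBLS06]. Besides his sign, DM1 chooses $c\in\{0,1\}$, which becomes a fourth coordinate of the payoff. His signal is blank when $c=0$. DM2 sees her cell and his signal.

These signals are nested. The target $\{0\}$ satisfies (N), with $c=0$ and independent signs of means $\mathbf a(y)$ and $\mathbf b(y)$.

**Theorem 4.4.** *We have $\rho_T\geqslant\kappa^2T^{-1/4}/96$ in the tracking game, and $\rho_T\geqslant\kappa^2T^{-1/5}/96$ in the costly one.*

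*Proof.* Nature releases information through a slow martingale, as in [Zam72]. Let $q\geqslant1$ be an integer and $\varepsilon=1/(2q)$. Split the stages into $q^2$ consecutive, possibly empty, blocks of length at most $L=\lceil T/q^2\rceil$.

Let $(W_k)$ be a symmetric random walk from $0$ with steps $\pm\varepsilon$, absorbed at $\pm1$. Set $W=W_{q^2}$ and $D_k=(W_k-W_{k-1})/\varepsilon$. Since $\mathbb P(|W|=1)\leqslant\mathbb EW^2\leqslant1/4$, we have $\mathbb ED_k^2\geqslant3/4$ for $k\leqslant q^2$.

At a stage $t$ of block $k$, Nature plays
$$\mathbf y\Big(W_k,\frac{D_k-\hat D_t}2\Big),\qquad\hat D_t=\mathbb E[D_k\mid\mathcal H_t],$$
where $\mathcal H_t$ is generated by all the $\omega_s$, by $W_0,\dots,W_{k-1}$ and by $s^1_1,\dots,s^1_{t-1}$. The law of DM1's signal does not depend on the second argument of $\mathbf y$, so this definition is not circular.

Explicitly, $\hat D_t$ is $0$ at the start of the block, and stays there if the walk is already absorbed. Otherwise, by Bayes' rule, each non-blank signal replaces $\hat D$ by
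$$\frac{\hat D+r}{1+r\hat D},\qquad r=\frac{\varepsilon p_1}{p_0+p_1W_{k-1}},\qquad|r|\leqslant\varepsilon,$$
where $p_0,p_1$ belong to the observed cell. Thus Nature can compute $\hat D_t$. Within a block it is a martingale that moves only at non-blank signals, and by at most $2\varepsilon$. If $\bar c$ is the proportion of non-blank signals over all stages, it follows that
$$\frac1T\sum_t\mathbb E\hat D_t^2\leqslant4\varepsilon^2L\,\mathbb E\bar c=\frac{L\,\mathbb E\bar c}{q^2}.\tag{3}$$

Consider
$$\kappa Wg^2_t-g^3_t=\kappa Wb_t-i^1_tb_t+i^2_t(a_t-\kappa W).$$
The play up to stage $t$ depends on the walk only through $W_0,\dots,W_k$, so $W$ may be replaced by $W_k$ in expectation. The last term then has mean zero. So does the middle one, because $i^1_t$ is $\mathcal H_t$-measurable. The first has mean
$$\frac{\kappa^2}2\,\mathbb E[W_k(D_k-\hat D_t)]=\frac{\kappa^2\varepsilon}2\big(\mathbb ED_k^2-\mathbb E\hat D_t^2\big).$$
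Since $\kappa W\bar g_T^2-\bar g_T^3\leqslant2\|\bar g_T\|_2$, averaging and using (3) gives
$$L\,\mathbb E\bar c\leqslant q^2/2\quad\Longrightarrow\quad\mathbb E\|\bar g_T\|_2\geqslant\frac{\kappa^2}{32q}.$$

In the tracking game $\bar c=1$, and the condition holds with $q=\lceil2T^{1/4}\rceil\leqslant3T^{1/4}$. In the costly game take $q=\lceil2T^{1/5}\rceil$, so that $L\leqslant2T^{3/5}$. Either $\mathbb E\bar c\leqslant T^{-1/5}$ and the condition holds, or $\mathbb E\|\bar g_T\|_2\geqslant\mathbb E\bar c>T^{-1/5}$. □

## 5. Construction of the strategy

The signals are now nested, and the target is a polytope $\{w:Aw\leqslant b\}$ satisfying (N). Replacing $\mathbf g$ by $A\mathbf g-b$, we may assume that it is $\mathbb R^d_-$. By Hoffman's bound (B.1), this only affects constants.

DM2 will choose a direction $z$ by regret minimization, as in [ABH11, KP17]. DM1 does not know this direction, so he hedges against every state she might be in. To keep the number of such states small, *she discards most of her extra information*.

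**5.1. Observable upper bounds.** We replace unobserved payoffs by functions of the observations. The lemma, proved in Appendix A, is a form of the subgradient argument of [LMS08].

**Lemma 5.1.** *There is $H\geqslant1$, depending only on the signals, with the following property. Let $f\in\mathcal F^n$, and let $h:\mathcal J\to[-R,R]$ satisfy $h(y)\leqslant0$ whenever $\mathbf f^n(y)=f$. Then some $\phi:\mathcal O^n\to[-HR,HR]$ satisfies $\phi(f)=0$ and $h(j)\leqslant\phi(\mathbf f^n(j))$ for all $j$.*

**5.2. The auxiliary one-stage problem.** Let
$$M=H\sqrt d\,\|\mathbf g\|_2,\qquad\mathcal Z=\{z\in\mathbb R^d_+:\|z\|_2\leqslant1\}.$$
For $z\in\mathcal Z$, let $\mathcal A(z)$ be the set of triples $(x,\phi,\psi)$, where $x\in\Delta(\mathcal I)$, $\phi:\mathcal O^2\to\mathbb R^d$ has values of norm at most $M$, and $\psi:\mathcal O^1\to[-HM,HM]$, such that
$$\mathbf g(x,j)\leqslant\phi(\mathbf f^2(j))\quad\text{and}\quad\langle\phi(\mathbf f^2(j))|z\rangle\leqslant\psi(\mathbf f^1(j))\qquad\text{for all }j.\tag{4}$$
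This set is convex and compact.

**Proposition 5.2.** *Let $\mathcal E$ be finite, $p\in\Delta(\mathcal E)$, and $z^e\in\mathcal Z$ for $e\in\mathcal E$. There are triples $(x^e,\phi^e,\psi^e)\in\mathcal A(z^e)$ such that all the $x^e$ have the same first marginal and*
$$\sum_ep^e\,\psi^e(\mathbf f^1(j))\leqslant0\qquad\text{for all }j.\tag{5}$$

*Proof.* Fix $f^1\in\mathcal F^1$, the corresponding $x^1$ from (N), and $e\in\mathcal E$. Consider the pairs $(x,\phi)$ such that $x$ has first marginal $x^1$, $\phi$ is bounded by $M$, and the first inequality of (4) holds. They form a convex compact set.

Let $\mathbf f^1(y)=f^1$. By (N) and Lemma 5.1, applied to each coordinate, one of these pairs has $\phi(\mathbf f^2(y))=0$. By the minimax theorem, a single pair $(x^e,\phi^e)$ satisfies $\langle\phi^e(\mathbf f^2(y))|z^e\rangle\leqslant0$ for all such $y$. Lemma 5.1 with $n=1$ completes it to a triple of $\mathcal A(z^e)$ with $\psi^e(f^1)=0$.

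So for every $f^1$, some family of triples with a common first marginal has $\sum_ep^e\psi^e(f^1)=0$. The families with a common first marginal form a convex compact set, and a second use of the minimax theorem gives (5). □

**5.3. The strategy.** Fix a horizon $T$ and rates $0<\gamma_2\leqslant\gamma_1\leqslant1$. Set
$$\lambda=\sqrt{2\log(2|\mathcal O^2|)},\qquad\eta_1=\frac\lambda{HM}\sqrt{\frac{\gamma_2}{\gamma_1}},\qquad\eta_2=\frac1{M\sqrt{\gamma_2T}}.$$
From $\omega_t$, the pair draws Bernoulli variables $\chi^2_t\leqslant\chi^1_t$ with means $\gamma_2$ and $\gamma_1$. The *record* $e_t$ of DM2 is the list of her observations at the stages $s<t$ with $\chi^2_s=1$. Let $\mathcal E_t$ be the set of all lists of that length.

For each $e\in\mathcal E_t$, DM1 keeps a weight $w^e_t$ and a vector $G^e_t$. Initially these are $1$ and $0$ for the empty list. DM2 can reproduce all his computations. Stage $t$ proceeds as follows.

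- Apply Proposition 5.2 with $p^e_t$ proportional to $w^e_t$, and with $z^e_t$ the Euclidean projection of $\eta_2G^e_t$ on $\mathcal Z$. This gives triples $(x^e_t,\phi^e_t,\psi^e_t)$.
- DM1 draws $i^1_t$ from the common first marginal, and DM2 draws $i^2_t$ so that $i_t\sim x^{e_t}_t$. If the signals are not outcome-dependent and $\chi^1_t=1$, they play a uniform action instead.
- Multiply each weight $w^e_t$ by $\exp\big(\eta_1\chi^1_t\psi^e_t(o^1_t)\big)$.
- If $\chi^2_t=1$, replace each list $e$ by its extensions $(e,o)$, for $o\in\mathcal O^2$. They share its weight equally, and $(e,o)$ receives the vector $G^e_t+\phi^e_t(o)$.

For every $\mathcal G_t$-measurable function $h$ on $\mathcal O^n$, the definition of the flags gives
$$\mathbb E[\chi^n_th(o^n_t)\mid\mathcal G_t]=\gamma_n\,h(\mathbf f^n(j_t)).\tag{6}$$

## 6. Main results

**Theorem 6.1.** *Assume that the signals are nested and that $\mathbb R^d_-$ satisfies (N). Take*
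$$(\alpha,\gamma_1,\gamma_2)=\begin{cases}(1/4,\ 1,\ T^{-1/2})&\text{for outcome-dependent signals},\\(1/5,\ T^{-1/5},\ T^{-3/5})&\text{otherwise}.\end{cases}$$
*For every strategy of Nature and every $T'\leqslant T$, the strategy of Section 5.3 satisfies*
$$\mathbb E\,\mathbf d_2\Big(\sum_{t\leqslant T'}g_t,\ \mathbb R^d_-\Big)\leqslant(H\lambda+5)\,M\,T^{1-\alpha}.$$

Restarting with horizons $1,2,4,\dots$ gives a single strategy with rate $O(T^{-\alpha})$. By Theorem 4.4, both exponents are optimal.

**Theorem 6.2.** *Fix partitions $\mathcal P^1,\mathcal P^2$ with at least two cells each. Consider all games with these signals and an approachable polytope as target.*

*(i) If $\mathcal P^1=\mathcal P^2$, then $\rho_T=O(T^{-1/2})$, and this order is attained in some game.*

*(ii) If one partition strictly refines the other, then $\rho_T=O(T^{-1/4})$, and this order is attained in some game.*

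*(iii) Otherwise $\rho_T=O((\log T)^{-1/2})$, and $\rho_T=\Theta(1/\log T)$ in some game.*

We prove Theorem 6.1 first. We drop the exponent $e$ when $e=e_t$, sums run over $t\leqslant T'$, and $u_t=\phi_t(\mathbf f^2(j_t))$. The proof bounds successively $\sum\langle u_t|z_t\rangle$, the distance from $\sum u_t$ to the orthant, and the distance from $\sum g_t$ to the orthant.

**6.1. DM1 keeps $\langle u_t|z_t\rangle$ small.**

**Lemma 6.3.** $\ \mathbb E\sum\langle u_t|z_t\rangle\leqslant H\lambda MT\sqrt{\gamma_2/\gamma_1}$.

*Proof.* Let $\Omega_t$ be the total weight, which is unchanged when the lists are extended. Hoeffding's lemma gives
$$\log\frac{\Omega_{t+1}}{\Omega_t}\leqslant\chi^1_t\Big(\eta_1\sum_ep^e_t\psi^e_t(o^1_t)+\frac{(\eta_1HM)^2}2\Big).$$
By (5) and (6), $\mathbb E\log\Omega_{T'+1}\leqslant\gamma_1T(\eta_1HM)^2/2=\gamma_2T\lambda^2/2$.

The total weight is at least that of the true record, so
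$$\log\Omega_{T'+1}\geqslant\eta_1\sum\chi^1_t\psi_t(o^1_t)-\log|\mathcal O^2|\sum\chi^2_t.$$
Taking expectations and using (4) and (6), we get $\eta_1\gamma_1\,\mathbb E\sum\langle u_t|z_t\rangle\leqslant\gamma_2T\lambda^2$. □

**6.2. DM2 keeps $\sum u_t$ close to the orthant.**

**Lemma 6.4.** $\ \mathbb E\,\mathbf d_2(\sum u_t,\mathbb R^d_-)\leqslant\mathbb E\sum\langle u_t|z_t\rangle+2M\sqrt{T/\gamma_2}$.

*Proof.* Let $\hat u_t=\chi^2_t\phi_t(o^2_t)$, so that $G_t=\sum_{s<t}\hat u_s$. By (6), $\mathbb E[\hat u_t\mid\mathcal G_t]=\gamma_2u_t$ and $\mathbb E\|\hat u_t\|_2^2\leqslant\gamma_2M^2$. Since $\mathbf d_2(w,\mathbb R^d_-)=\max_{z\in\mathcal Z}\langle w|z\rangle$, the regret bound (B.2) yields
$$\mathbb E\,\mathbf d_2\Big(\sum\hat u_t,\mathbb R^d_-\Big)\leqslant\gamma_2\,\mathbb E\sum\langle u_t|z_t\rangle+M\sqrt{\gamma_2T}.$$
By (1), $\mathbb E\|\sum(\hat u_t-\gamma_2u_t)\|_2\leqslant M\sqrt{\gamma_2T}$. Add the two bounds and divide by $\gamma_2$. □

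**6.3. Final bound.** For outcome-dependent signals, $\mathbb E[g_t\mid\mathcal G_t]$ equals $\mathbf g(x_t,j_t)$. Otherwise it lies within $2\gamma_1\|\mathbf g\|_2$ of that vector. Moreover $\mathbf g(x_t,j_t)\leqslant u_t$ by (4), and the distance to $\mathbb R^d_-$ is nondecreasing in each coordinate. Using (1), the two lemmas and $\|\mathbf g\|_2\leqslant M$, we obtain
$$\frac1{MT}\,\mathbb E\,\mathbf d_2\Big(\sum g_t,\mathbb R^d_-\Big)\leqslant H\lambda\sqrt{\frac{\gamma_2}{\gamma_1}}+\frac2{\sqrt{\gamma_2T}}+\frac1{\sqrt T}+2\gamma_1,$$
where the last term is absent for outcome-dependent signals. Substituting the parameters proves Theorem 6.1. □

*Proof of Theorem 6.2.* In case (i) the pair acts as one decision maker, and the upper bound is that of [KP17, Theorem 7.2]. In our notation, take $\gamma_1=\gamma_2=1$ and $p_t=\delta_{e_t}$, so that $\langle u_t|z_t\rangle\leqslant0$.

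For the lower bound in (i), let $h$ map $\mathcal J$ onto $\{\pm1\}$, and take the payoff $i^1h(j)$ with $i^1=\pm1$. Uniform play approaches $\{0\}$, and Nature can make the total payoff a simple random walk.

Case (ii) follows from Theorems 6.1 and 4.4, after exchanging the decision makers if necessary. Case (iii) follows from Proposition 4.2, Theorem 4.3 and Theorem 7.1 below. □

## 7. Signals that need not be nested

**Theorem 7.1.** *With partitional signals, every approachable closed convex set satisfies, for $T\geqslant2$,*
$$\rho_T\leqslant17\,\|\mathbf g\|_2\sqrt{|\mathcal J|/\log_2T}.$$

Both this theorem and Theorem 3.2 are proved by drawing a fresh time scale at each stage.

**7.1. Most time scales look stationary.** Consider $N=Lm^K$ stages. For $0\leqslant k\leqslant K$, split them into consecutive blocks of length $Lm^k$, said to have *level* $k$. Let $y^k_t$ be the empirical distribution of Nature's actions on the block of level $k$ containing $t$, and set
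$$A_k=\frac1N\sum_{t=1}^N\|y^{k-1}_t-y^k_t\|_1.$$

**Lemma 7.2** (after [Dru13, FKT17]). *Every sequence of actions satisfies $\sum_{k=1}^KA_k\leqslant\sqrt{|\mathcal J|K}$.*

*Proof.* By Cauchy–Schwarz and Pythagoras' theorem,
$$A_k^2\leqslant\frac{|\mathcal J|}N\sum_t\|y^{k-1}_t-y^k_t\|_2^2=\frac{|\mathcal J|}N\sum_t\big(\|y^{k-1}_t\|_2^2-\|y^k_t\|_2^2\big).$$
Hence $\sum_kA_k^2\leqslant|\mathcal J|$, and Cauchy–Schwarz concludes. □

**7.2. Proof of Theorem 7.1.** Given $\varepsilon>0$, choose $\sigma$ and $m_0$ with $\beta(\sigma,m_0)\leqslant\varepsilon$. Let $\mathbf x(y)$ be the expected empirical distribution of the first $m_0$ actions of $\sigma$ against the stationary strategy $y$. Then
$$\mathbf d_2(\mathbf g(\mathbf x(y),y),\mathcal C)\leqslant\varepsilon\qquad\text{for all }y.\tag{7}$$

If $y$ is the empirical distribution on a past block, the pair can play exactly $\mathbf x(y)$ without knowing $y$. They draw $m_0$ common dates from the block, uniformly and with replacement. Each feeds his or her signals at these dates to a simulated run of $\sigma$. They then play the action of a common, uniformly chosen step of that run.

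Use the blocks of Section 7.1 with $L=1$, $m=2$ and $K=\lceil\log_2T\rceil$, extending Nature's sequence arbitrarily to length $N=2^K<2T$. At each stage, the pair draws $k$ uniformly from $\{0,\dots,K-1\}$. It plays $\mathbf x(y')$, where $y'$ is the empirical distribution on the preceding block of level $k$. In the first block it plays a fixed action.

We bound the distance from $\frac1T\sum_t\mathbb E[g_t\mid\mathcal G_t]$ to $\mathcal C$ by convexity, over levels and blocks. A complete block with distribution $y$ and predecessor $y'$ contributes the point $\mathbf g(\mathbf x(y'),y)$. By (7), this point is within $\varepsilon+\|\mathbf g\|_2\|y-y'\|_1$ of $\mathcal C$.

Let $V_k$ be $2^k/N$ times the sum of $\|y-y'\|_1$ over consecutive blocks of level $k$. Comparing each block with its parent gives $V_{k-1}\leqslant V_k/2+2A_k$. Since $V_K=0$, Lemma 7.2 yields
$$\sum_{k<K}V_k\leqslant4\sqrt{|\mathcal J|K}.$$

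The first blocks and the incomplete last blocks have total weight at most $\sum_{k<K}2^{k+1}/(KT)\leqslant4/K$. Their payoffs are within $\varepsilon+2\|\mathbf g\|_2$ of $\mathcal C$. With (1), we conclude that
$$\rho_T\leqslant\varepsilon+\|\mathbf g\|_2\Big(8\sqrt{|\mathcal J|/K}+8/K+1/\sqrt T\Big).$$
Letting $\varepsilon\to0$ proves the theorem. □

**7.3. Proof of Theorem 3.2.** By Jensen's inequality, $\rho_T\geqslant\inf_{\sigma,m}\beta(\sigma,m)$. It remains to show that $\limsup_T\rho_T\leqslant\beta(\sigma,m)$ for fixed $\sigma$ and $m$. Signals may now depend on actions, so we interleave actual runs of $\sigma$ instead of simulating them.

Over $m$ stages, $\sigma$ is a distribution on the finite set of pure strategy pairs. A *history* of length $l$ consists of such a pair and $l$ pairs of signals. For $l<m$, a history $h$ prescribes an action $\mathbf i(h)$. Each decision maker can compute his or her component from the pure strategies and his or her own signals.

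Fix $K$. We may assume that $T=Lm^K$, since fewer than $m^K$ leftover stages do not affect the limit. At stage $t$, the pair draws a label $k_t$ uniformly from $\{1,\dots,K\}$. Let $B$ be the block of level $k_t$ containing $t$, let $B_1,\dots,B_m$ be its sub-blocks, and suppose that $t\in B_l$.

- If $l=1$, the pair draws a history $h_t$ of length $0$ from $\sigma$.
- If $l>1$, it takes as $h_t$ the history stored at a uniformly chosen stage of $B_{l-1}$ with the same label. If there is none, it uses a fixed history of length $l-1$.

It plays $\mathbf i(h_t)$ and stores $(h_t,s_t)$, each decision maker keeping his or her own part.

Fix a level $k$ and a block $B$ of that level. Let $y_l$ be Nature's empirical distribution on $B_l$. Let $\mu_{l-1}$ be the law from which histories are drawn at the stages of $B_l$ with label $k$; it is determined before $B_l$ begins. Define
$$\hat\theta_l=\frac K{|B_l|}\sum_{t\in B_l}\mathbb 1_{\{k_t=k\}}\delta_{(h_t,j_t,s_t)},\qquad\theta_l(h,j,s)=\mu_{l-1}(h)\,y_l(j)\,\mathbf s(\mathbf i(h),j)(s).$$
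Replacing each summand of $\hat\theta_l$ by its conditional expectation given $\mathcal G_t$ produces $\theta_l$. By (1), $\mathbb E\|\hat\theta_l-\theta_l\|_1=O(L^{-1/2})$. Here and below, the constants depend only on the game, $m$ and $K$.

Let $\nu_l$ be the law of the history of length $l$ when $\sigma$ faces independent actions with laws $y_1,\dots,y_l$. Then $\mu_0=\nu_0$, and for $1\leqslant l<m$,
$$\|\mu_l-\nu_l\|_1\leqslant\|\mu_{l-1}-\nu_{l-1}\|_1+2\|\hat\theta_l-\theta_l\|_1.$$
Indeed, $\mu_l$ is the normalized $(h,s)$-marginal of $\hat\theta_l$, normalization moves it by at most $\|\hat\theta_l-\theta_l\|_1$, and Markov kernels contract the $\ell_1$ distance. If $\hat\theta_l=0$, the inequality is trivial. By induction, $\mathbb E\|\mu_l-\nu_l\|_1=O(L^{-1/2})$.

Let $\Gamma(y_1,\dots,y_m)$ be the expected average payoff of $\sigma$ against independent actions with these laws. Integrating $\mathbf g(\mathbf i(h),j)$ against the $\hat\theta_l$ gives
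$$\mathbb E\Big\|\frac K{|B|}\sum_{t\in B}\mathbb 1_{\{k_t=k\}}g_t-\Gamma(y_1,\dots,y_m)\Big\|_2=O(L^{-1/2}).$$
The map $\Gamma$ is multilinear and bounded by $\|\mathbf g\|_2$ at pure actions. If $y$ is the mean of the $y_l$, comparison with $\Gamma(y,\dots,y)$ gives
$$\mathbf d_2(\Gamma(y_1,\dots,y_m),\mathcal C)\leqslant\beta(\sigma,m)+\|\mathbf g\|_2\sum_l\|y_l-y\|_1.$$
Average over $k$ and $B$ with weights $|B|/(KT)$, and apply Lemma 7.2:
$$\rho_T\leqslant\beta(\sigma,m)+m\|\mathbf g\|_2\sqrt{|\mathcal J|/K}+O(L^{-1/2}).$$
Let $L\to\infty$, then $K\to\infty$. □

## 8. Discussion

**8.1. The source of the slowdown.** With partitional signals and a stationary Nature, the resampling of Section 7.2 can be applied to the whole past. It then gives the rate $T^{-1/2}$ for every approachable convex set. The three regimes of Theorem 6.2 therefore come entirely from Nature's ability to change over time.

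**8.2. Comparison with [KP17].** To reach accuracy $\varepsilon$, a single decision maker reads about $\varepsilon^{-2}$ signals. In Section 5.3, DM2 reads that many, and DM1 reads $\varepsilon^{-2}$ signals for each of hers. Costly exploration multiplies the horizon by a further $\varepsilon^{-1}$ in both settings. The horizons $\varepsilon^{-2}$ and $\varepsilon^{-3}$ thus become $\varepsilon^{-4}$ and $\varepsilon^{-5}$. Unlike the strategy of [KP17], ours is not computationally efficient, since it stores exponentially many records.

**8.3. Open questions.** For crossing partitions, the worst exponent of $\log T$ lies between $1/2$ and $1$, and we have not determined it. The proofs of Theorems 3.2 and 7.1 apply unchanged to any number of decision makers. We do not know whether a nested chain of three or more can be polynomially slower than a chain of two.

## Appendix A. Proofs of technical lemmas

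**A.1. Proof of Lemma 4.1.** Choose $j_1,j_2$ separated by $\mathcal P^2$ but not by $\mathcal P^1$. Choose $j_3,j_4$ separated by $\mathcal P^1$ and, in the crossing case, not by $\mathcal P^2$. Let $y_0$ be uniform. Let $\mathbf a$ and $\mathbf b$ be the indicators of the $\mathcal P^1$-cell of $j_3$ and of the $\mathcal P^2$-cell of $j_1$, centered under $y_0$. Set
$$w=\delta_{j_1}-\delta_{j_2},\qquad v=\delta_{j_3}-\delta_{j_4}-\big(\mathbf b(j_3)-\mathbf b(j_4)\big)w,\qquad\mathbf y(\xi,\zeta)=y_0+\kappa(\xi v+\zeta w).$$
Then $\mathbf a(v)=\mathbf b(w)=1$ and $\mathbf a(w)=\mathbf b(v)=0$, which gives (i). We have $y_0/2\leqslant\mathbf y\leqslant3y_0/2$, and $w$ has zero mass on each cell of $\mathcal P^1$, which gives (ii). In the crossing case, $v=\delta_{j_3}-\delta_{j_4}$ has zero mass on each cell of $\mathcal P^2$, which gives (iii). □

**A.2. Proof of Lemma 5.1.** By (B.1), there is $H_0\geqslant1$, independent of $n$ and $f$, such that every $y\in\Delta(\mathcal J)$ lies within $\ell_1$ distance $H_0\|\mathbf f^n(y)-f\|_1$ of a mixed action with flag $f$. Hence
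$$h(y)\leqslant H_0R\,\|\mathbf f^n(y)-f\|_1=\max_{\|\psi\|_\infty\leqslant H_0R}\langle\psi|\mathbf f^n(y)-f\rangle.$$
By the minimax theorem, a single $\psi$ works for all $y$. Take $\phi=\psi-\langle\psi|f\rangle$ and $H=2H_0$. □

## Appendix B. Standard inequalities

**(B.1)** [Hof52] For every matrix $A$ and every choice of norms, there is a constant $H_A$ with the following property. Whenever $\{w:Aw\leqslant b\}$ is nonempty, the distance from any point $w'$ to this set is at most $H_A\|(Aw'-b)_+\|$.

**(B.2)** (See [KP17, Theorem C.1].) Let $\mathcal Z$ be a nonempty closed convex subset of the Euclidean unit ball, let $\eta>0$, and let $z_t$ be the projection of $\eta\sum_{s<t}u_s$ on $\mathcal Z$. Then
$$\max_{z\in\mathcal Z}\sum_t\langle u_t|z-z_t\rangle\leqslant\frac1{2\eta}+\frac\eta2\sum_t\|u_t\|_2^2.$$

**(B.3)** (See [MV74].) Finite real sequences satisfy $\big|\sum_{s\ne t}a_sb_t/(t-s)\big|\leqslant\pi\|a\|_2\|b\|_2$.

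## References

[ABH11] J. Abernethy, P. Bartlett, E. Hazan. Blackwell approachability and no-regret learning are equivalent. *COLT*, 2011.

[Bla56] D. Blackwell. An analog of the minimax theorem for vector payoffs. *Pacific J. Math.*, 1956.

[CBLS06] N. Cesa-Bianchi, G. Lugosi, G. Stoltz. Regret minimization under partial monitoring. *Math. Oper. Res.*, 2006.

[CFLW26] N. Collina, E. J. Fullerton, J. Liu, S. M. Weinberg. Non-manipulability and approachability beyond two-player games. arXiv:2611.33562, 2026.

[DDKP14] O. Dekel, J. Ding, T. Koren, Y. Peres. Bandits with switching costs: $T^{2/3}$ regret. *STOC*, 2014.

[DNPR10] C. Dwork, M. Naor, T. Pitassi, G. Rothblum. Differential privacy under continual observation. *STOC*, 2010.

[Dru13] A. Drucker. High-confidence predictions under adversarial uncertainty. *ACM Trans. Comput. Theory*, 2013.

[FKT17] U. Feige, T. Koren, M. Tennenholtz. Chasing ghosts: competing with stateful policies. *SIAM J. Comput.*, 2017.

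[FS05] B. Finkbeiner, S. Schewe. Uniform distributed synthesis. *LICS*, 2005.

[HC72] Y.-C. Ho, K.-C. Chu. Team decision theory and information structures in optimal control problems, Part I. *IEEE Trans. Automat. Control*, 1972.

[Hof52] A. J. Hoffman. On approximate solutions of systems of linear inequalities. *J. Res. Nat. Bur. Standards*, 1952.

[KP17] J. Kwon, V. Perchet. Online learning and Blackwell approachability with partial monitoring: optimal convergence rates. *AISTATS*, 2017. Numbering refers to the long version of August 28, 2017.

[KWS22] H. Kao, C.-Y. Wei, V. Subramanian. Decentralized cooperative reinforcement learning with hierarchical information structure. *ALT*, 2022.

[LMS08] G. Lugosi, S. Mannor, G. Stoltz. Strategies for prediction under imperfect monitoring. *Math. Oper. Res.*, 2008.

[MPS14] S. Mannor, V. Perchet, G. Stoltz. Set-valued approachability and online learning with partial monitoring. *J. Mach. Learn. Res.*, 2014.

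[MV74] H. L. Montgomery, R. C. Vaughan. Hilbert's inequality. *J. London Math. Soc.*, 1974.

[Per11] V. Perchet. Approachability of convex sets in games with partial monitoring. *J. Optim. Theory Appl.*, 2011.

[QV19] M. Qiao, G. Valiant. A theory of selective prediction. *COLT*, 2019.

[Zam72] S. Zamir. On the relation between finitely and infinitely repeated games with incomplete information. *Internat. J. Game Theory*, 1972.
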